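# CycleCert-DPO: When Latent Rewards Can Be Certified, with Sharp Finite-Sample Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal pessimism for Direct Preference Optimization (DPO) trains a policy against uncertainty sets that cover the latent rewards whatever the reward function is. Existing sets do not shrink, and they can leave a bias that more data does not remove. We determine exactly which preference data allow valid sets to shrink. Suppose that each prompt has $K$ candidate responses and that a fixed list of subsets of them is ranked independently under the Plackett–Luce model. Shrinking latent sets, vanishing certified suboptimality, and root-$n$ confidence intervals for reward gains are each attainable if and only if the subsets form a connected hypergraph in which every subset lies on a cycle. One complete ranking never suffices, while one ranking and one further pairwise comparison always do. When the candidates are shuffled before annotation, we find the optimal rate for every design. With $n$ prompts, the smallest certifiable squared error is of order $\min\{1,(n\Omega)^{-1/2}+n^{-1}\}$, where $\Omega$ counts pairs of judgments of the same response. The constants do not depend on $K$ or on the design. With our sets, pessimistic DPO keeps finite-sample coverage and has no persistent bias.

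## 1 Introduction

DPO fits a policy to preference labels through its implicit reward (Rafailov et al., 2023). Guarantees for the fitted policy usually require the true reward to lie in or near a known class, and a user has no direct way to check this.

LatentCP-DPO (Xu et al., 2026) offers a route around this requirement. It converts conformal sets for rankings into sets for latent rewards, valid for every reward function, and optimizes the worst case over them. Its suboptimality bound, however, contains a conformal term that does not vanish, and Xu et al. show that their method can remain biased at all sample sizes. This leaves two questions: *Which preference data permit valid latent sets to shrink*, and *how fast can they shrink when it is possible*?

The answers depend on how the questions put to annotators intersect.

- **An exact criterion for fixed designs.** Latent rewards, policy suboptimality and reward gains can be certified to vanishing error exactly when the design is connected and every query lies on a cycle (Theorem 1). No question needs to be repeated. One extra bit beside a complete ranking certifies all $K-1$ reward gaps.

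- **The optimal rate for every shuffled design.** After shuffling, a single integer $\Omega$ determines the minimax rate, uniformly over all designs and all $K$ (Theorem 2). Two comparisons that share a response already give the rate $n^{-1/2}$.

- **Pessimism without persistent bias.** The resulting method, CycleCert-DPO, replaces the nonvanishing conformal term by the error of an initial (pilot) policy plus these rates (Corollary 1).

## 2 Related Work

**Conformal Inference for Latent Rewards.** Zheng et al. (2026) introduce LatentCP and optimize its nonconformity score. Zhang and Zhu (2026) use related sets for robust optimization, and Xu et al. (2026) use them for DPO with one comparison or ranking per prompt. The lower bounds of Xu et al. concern their own estimator. Ours concern all procedures.

**Distribution-Free Inference for Label Probabilities.** With one binary label per input and nonatomic inputs, valid intervals for the label probability cannot shrink (Vovk et al., 2005; Barber, 2020). Repeated labels remove the obstruction (Lee and Barber, 2021; Lee et al., 2023; Johnson et al., 2024). These are the closest earlier results, and they cover a single comparison and a repeated question. We borrow three devices from them: products of residuals, Markov's inequality to pass from an error bound to a set, and lower bounds built on a fine partition of the inputs. Our contribution is the exact boundary for general ranking designs and a rate that is uniform over shuffled designs.

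**Comparison Designs and Mixtures.** Parametric reward estimation is governed by the connectivity or covariance of the design (Shah et al., 2016; Zhu et al., 2023), and it needs no cycles. Cycles are a classical measure of inconsistent judgments (Kendall and Babington Smith, 1940; Jiang et al., 2011). Zhao et al. (2016) study the identifiability of finite Plackett–Luce mixtures. Our lower bounds draw on two classical sources of size-biased orders: allele loss in the Wright–Fisher diffusion (Littler, 1975) and Dirichlet sampling (Blackwell and MacQueen, 1973). We prove the forms that we need.

## 3 Preliminaries

**Rewards and Policies.** A context $D=(s,a^1,\dots,a^K)$ consists of a prompt and $K\ge2$ candidates. A reward is any measurable real function $r(s,a)$, and $\mathcal R_B=\{r:|r|\le B\}$. We regard $u_r(D)=(r(s,a^k))_{k=1}^K$ modulo common shifts, with norm $\|u\|=\max_ku_k-\min_ku_k$. For $r\in\mathcal R_B$, the KL-regularized objective is maximized by $\pi_r\propto\pi_{\rm ref}e^{r/\beta}$, and the suboptimality of a policy $\pi$ is
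$$\mathrm{SubOpt}_\beta(\pi;r)=\beta\,\mathbb E_s\,D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi_r(\cdot|s)\big).$$

**Plackett–Luce (PL) Feedback.** A PL ranking with scores $u$ sorts independent exponential clocks of rates $e^{u_k}$ in increasing order. Its restriction to a subset is PL, and its restrictions to disjoint subsets are independent. In particular, $\mathbb P\{k\succ l\}=\sigma(u_k-u_l)$ for the logistic function $\sigma$, which is the Bradley–Terry model.

**Annotation Designs.** A design is a list $H=(S_1,\dots,S_m)$ of subsets of $\{1,\dots,K\}$, called *queries*, each of size at least two. Repeats are allowed. Given $D$, the feedback $y=(y_1,\dots,y_m)$ consists of independent PL rankings of the queries with scores $u_r(D)$. We write $P_u$ and $\mathbb E_u$ for its law and expectation at scores $u$. The calibration data are $n$ i.i.d. contexts with their feedback. The design is *shuffled* if the candidates of each context are first permuted uniformly at random, and *fixed* otherwise.

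A *cycle* consists of $L\ge2$ distinct candidates $k_1,\dots,k_L$ and distinct indices $j_1,\dots,j_L$ with $k_i,k_{i+1}\in S_{j_i}$, where $k_{L+1}=k_1$. The design is *connected* if any two candidates are joined by a chain of intersecting queries. It is **cycle-covered** if it is connected and every query lies on a cycle. If candidate $k$ belongs to $m_k$ queries, the **overlap** is
$$\Omega=\sum_{j<j'}|S_j\cap S_{j'}|=\sum_k\binom{m_k}{2}.$$

**Distribution-Free Guarantees.** We consider three kinds of output.

1. A *latent set* $\widehat{\mathcal U}$ satisfies $\mathbb P_r\{u_r(D_{n+1})\in\widehat{\mathcal U}(D_{n+1})\}\ge1-\alpha$ for a new context $D_{n+1}$.
2. A *certified policy* $(\widehat\pi,\widehat\varepsilon)$ satisfies $\mathbb P_r\{\mathrm{SubOpt}_\beta(\widehat\pi;r)\le\widehat\varepsilon\}\ge1-\delta$.
3. A *gain interval* covers $G(r)=\mathbb E[g(D)^\top u_r(D)]$ with probability at least $1-\delta$. Here $g(D)$ is a given difference of two probability vectors, so $G$ is the reward gained by one rule for choosing a candidate over another.

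An output is *valid over* a class if its inequality holds for every $r$ in that class. When no class is named, we mean all rewards. We write $\lambda_\delta=\log(2/\delta)$. Positive constants $c,C$ may change from line to line and never depend on the sample sizes or on $\delta$.

## 4 The CycleCert-DPO Framework

### 4.1 Pilot Error and Certificates

Fix a pilot reward $\widehat r\in\mathcal R_B$, for example the implicit reward of a DPO policy trained on separate data. Put $v(D)=u_{\widehat r}(D)$ and define
$$\Delta_{kl}=(u_k-u_l)-(v_k-v_l),\qquad d(u,v)=\binom K2^{-1}\sum_{k<l}\min\{1,\Delta_{kl}^2\}.$$
The pilot error is $Q=Q(r)=\mathbb E\,d(u_r(D),v(D))$. A *certificate* is a statistic $\widehat Q\ge0$ with $\mathbb P_r\{Q(r)\le\widehat Q\}\ge1-\delta$ for every $r$.

We obtain certificates by averaging a *witness*, a bounded statistic whose mean is comparable to $Q$. A nonconformity score still measures label noise when the pilot is exact, whereas a witness then has mean zero.

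### 4.2 From Certificates to Uncertainty Sets

Given a certificate, set
$$\widehat{\mathcal U}(D)=\{u:d(u,v(D))\le2\widehat Q/\alpha\}.\tag{1}$$
Statements about policies need a link between the candidates and the reference policy.

**Assumption 1** (Candidate sampling). Either the candidates are i.i.d. from $\pi_{\rm ref}(\cdot|s)$, or they are distinct and $\pi_{\rm ref}(\cdot|s)$ is uniform on them.

**Proposition 1** (Consequences of a certificate).

1. *If $\delta\le\alpha/2$, the set (1) is valid for all rewards, and $\min\{1,\operatorname{diam}\widehat{\mathcal U}(D)\}\le2K(\widehat Q/\alpha)^{1/2}$.*
2. *Under Assumption 1, $(\pi_{\widehat r},C_{B,\beta}\widehat Q)$ is a certified policy valid over $\mathcal R_B$.*
3. *If $H$ is connected, every gain has an interval of length $C_{B,K}(\widehat Q+\sqrt{\lambda_\delta/n})$ with coverage at least $1-2\delta$ over $\mathcal R_B$.*

The proof is in Appendix A.

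### 4.3 From Uncertainty Sets to Pessimistic DPO

Let $\Pi=\{\pi_f:f\in\mathcal F\}$ with $\widehat r\in\mathcal F\subseteq\mathcal R_B$, and let $p_u$ be the PL law of one complete ranking. We keep the objective of Xu et al. (2026) and change only its sets:
$$\mathcal L^{\rm pess}(\pi_f;D)=\inf_{u\in\widehat{\mathcal U}(D)}\mathbb E_{y\sim p_u}\log p_{u_f(D)}(y).$$
The policy $\widehat\pi_{\rm CC}$ maximizes the average of this objective over $n_{\rm opt}$ new unlabeled contexts. Our analysis applies to any output whose average is at least that of the pilot.

## 5 Instantiations for Fixed and Shuffled Designs

### 5.1 Fixed Designs

For a cycle, let $Y_i$ indicate that $k_i\succ k_{i+1}$ in the ranking $y_{j_i}$. The outcome $Y=0$ is a circular preference. Define
$$\phi^{\rm cyc}_v(Y)=\frac{2^{-L}-\mathbb I\{Y=0\}}{P_v(Y)},\tag{2}$$
where $P_v(Y)$ is the probability of the observed bits under the pilot. The mean of (2) is nonnegative for all scores. It vanishes only when the pilot has every gap on the cycle right.

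Once one gap inside a ranking is certified, the other gaps can be tested against it. Together these facts give a witness for the whole score vector.

**Lemma 1** (Witness for cycle-covered designs). *Let $H$ be cycle-covered. For $\|v\|\le2B$ there is a function $\phi_v(y)$, continuous in $v$, such that $|\phi_v|\le C$ and*
$$d(u,v)\le\mathbb E_u\phi_v\le C\,d(u,v)\qquad\text{for all }u\in\mathbb R^K.$$
*The constant depends only on $H$ and $B$.*

### 5.2 Shuffled Designs

For $k,l\in S_j$, put $\widehat p_{kl}=\sigma(v_k-v_l)$ and
$$Z_j(k,l)=\frac{\mathbb I\{k\succ l\text{ in }y_j\}-\widehat p_{kl}}{\widehat p_{kl}(1-\widehat p_{kl})},\qquad \mu_{kl}=\frac{\sigma(u_k-u_l)-\widehat p_{kl}}{\widehat p_{kl}(1-\widehat p_{kl})}.$$
Thus $\mathbb E_uZ_j(k,l)=\mu_{kl}$. We use the same formula for $\mu_{kl}$ when $k$ and $l$ share no query. Choose a cyclic permutation $\nu_j$ of each $S_j$. When $\Omega\ge1$, our witness is
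$$T=\frac1\Omega\sum_{j<j'}\ \sum_{k\in S_j\cap S_{j'}}Z_j(k,\nu_jk)\,Z_{j'}(k,\nu_{j'}k).\tag{3}$$
A single product $\mu_{kl}\mu_{ki}$ can be negative. Shuffling averages it over the three choices of shared candidate, and this average controls the error.

**Lemma 2** (Three-candidate inequality). *For $\|v\|\le2B$ and all $u$, we have $c\min\{1,\Delta_{kl}^2\}\le\mu_{kl}^2\le C\min\{1,\Delta_{kl}^2\}$. For any three candidates, labeled $1,2,3$,*
$$\mu_{12}\mu_{13}+\mu_{21}\mu_{23}+\mu_{31}\mu_{32}\ \ge\ c\min\big\{1,\max(\Delta_{12}^2,\Delta_{23}^2,\Delta_{31}^2)\big\}.$$
*The constants depend only on $B$.*

Both lemmas are proved in Appendix B.

## 6 Theoretical Results

The certificates below work for every context distribution. The lower bounds use the following one, which the procedure may know.

**Assumption 2** (Nonrepeating prompts). Prompts are uniform on $[0,1]$. Each prompt has the responses $1,\dots,K$, which are its candidates, and $\pi_{\rm ref}$ is uniform.

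**Theorem 1** (Cycle criterion). *Let $H$ be a fixed design. Constants depend only on $H$, $B$ and $\beta$.*

*(a) If $H$ is cycle-covered, there is a certificate such that, for every reward, with probability at least $1-\delta$,*
$$Q\le\widehat Q\le C\big(Q+\sqrt{\lambda_\delta/n}\big).$$

*(b) Suppose that $H$ is not cycle-covered, Assumption 2 holds, and $\delta\le1/8$. For every $n$ and every $\widehat r\in\mathcal R_{B/2}$, the following hold when the true reward equals $\widehat r$.*

- *Every latent set valid over $\mathcal R_B$ has $\mathbb E\min\{B,\operatorname{diam}\widehat{\mathcal U}(D_{n+1})\}\ge(1-\alpha)B$. Every latent set valid for all rewards is unbounded with probability at least $1-\alpha$.*
- *Every certificate valid over $\mathcal R_B$ has $\widehat Q\ge c$, and every certified policy valid over $\mathcal R_B$ has $\widehat\varepsilon\ge c$, each with probability at least $1/2$.*

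*Moreover, for some such $\widehat r$ and some gain, every interval valid over $\mathcal R_B$ has length at least $c$ with probability at least $1/2$.*

With an exact pilot, part (a) and Proposition 1 give sets of diameter $O(n^{-1/4})$, certified suboptimality $O(n^{-1/2})$, and gain intervals of length $O(n^{-1/2})$. Outside the criterion, none of the three tends to zero.

For pairwise feedback, the criterion says that the comparison multigraph is connected and has no bridge. A single complete ranking fails it for every $K$, so no choice of nonconformity score can make the sets of LatentCP-DPO shrink. Adding an independent comparison of any one pair satisfies it. Appendix C.4 gives the corresponding criterion for an individual gap.

**Theorem 2** (Optimal rate for every shuffled design). *Let $\epsilon_n=\min\{1,(n\Omega)^{-1/2}+n^{-1}\}$, with $\epsilon_n=1$ if $\Omega=0$. Constants depend only on $B$, $\beta$ and $\alpha$, and not on $K$ or $H$.*

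*(a) For a shuffled design, there is a certificate such that, for every reward, with probability at least $1-\delta$,*
$$Q\le\widehat Q\le C(Q+\lambda_\delta\epsilon_n).$$

*(b) Suppose that Assumption 2 holds and $\delta\le1/8$, and let the design be shuffled or fixed. For every $\widehat r\in\mathcal R_B$, the following hold when the true reward equals $\widehat r$.*

- *Every certificate has $\mathbb P\{\widehat Q\ge c\epsilon_n\}\ge1/2$.*
- *Every interval $I$ that covers the gap $u_1-u_2$ of a new context with probability $1-\alpha$ for all rewards has $\mathbb E\min\{1,|I|\}\ge c\min\{1,(n\Omega)^{-1/4}\}$.*
- *If $\widehat r=0$, every certified policy valid over $\mathcal R_B$ has $\mathbb P\{\widehat\varepsilon\ge c\epsilon_n\}\ge1/2$.*

At fixed confidence, $\epsilon_n$ is therefore the optimal rate for both error and policy certificates. The interval bound is attained for shuffled designs with $\Omega\le n$. Indeed, take $\delta=\alpha/2$ and report $v_1-v_2\pm(2\widehat Q/\alpha)^{1/2}$, or the whole line if this radius is at least one. This is valid by Markov's inequality, since $\mathbb E\min\{1,\Delta_{12}^2\}=Q$. Part (b) also shows that the dependence on $n$ in Theorem 1(a) is optimal.

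The table lists the optimal order of $\widehat Q$ at an exact pilot, for $K\ge3$. Constants in the "Fixed" column may depend on $K$.

| Feedback per prompt | $\Omega$ | Fixed | Shuffled |
|---|---|---|---|
| One complete ranking | $0$ | $1$ | $1$ |
| Two comparisons sharing one candidate | $1$ | $1$ | $n^{-1/2}$ |
| One complete ranking and one comparison | $2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $K$ comparisons around a cycle | $K$ | $n^{-1/2}$ | $(nK)^{-1/2}+n^{-1}$ |
| One candidate compared with each other one | $\binom{K-1}2$ | $1$ | $K^{-1}n^{-1/2}+n^{-1}$ |

Let $d_\Pi$ be the logarithm of the size of a smallest $n_{\rm opt}^{-1/2}$-net of $\mathcal F$ in the supremum norm.

**Corollary 1** (Pessimistic DPO without persistent bias). *Suppose that Assumption 1 holds, $r\in\mathcal R_B$ and $\delta\le\alpha/2$. Let the design be cycle-covered, or shuffled with $\Omega\ge1$. Then the sets (1) have coverage $1-\alpha$, and with probability at least $1-2\delta$,*
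$$\mathrm{SubOpt}_\beta(\widehat\pi_{\rm CC};r)\le C\Big(\frac{\widehat Q}\alpha+\frac{d_\Pi+\lambda_\delta}{n_{\rm opt}}\Big)\le C'\Big(\frac{Q+\lambda_\delta\epsilon_n}\alpha+\frac{d_\Pi+\lambda_\delta}{n_{\rm opt}}\Big).$$
*The constants depend only on $H$, $K$, $B$ and $\beta$.*

The middle expression is observable and does not require $r\in\mathcal F$. At fixed $\alpha$, the last expression vanishes whenever the pilot is consistent, $n\to\infty$ and $(d_\Pi+1)/n_{\rm opt}\to0$. The corollary removes the bias caused by valid coverage. It does not assert that pessimism improves on the pilot.

## 7 Conclusion

Distribution-free certification of latent rewards requires judgments that intersect. For fixed designs the exact requirement is a connected design with a cycle through every query, and for shuffled designs the overlap sets the rate. Our results assume independent PL answers, and we have not optimized the dependence on $B$. The sharp dependence of the constants on a fixed design remains open.

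## A Consequences of a Certificate

Let $V(r,r')=\mathbb E_s\operatorname{Var}_{a\sim\pi_{\rm ref}}(r-r')$ and $d_{\rm H}^2(\pi,\pi')=\mathbb E_s\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$.

**Lemma 3** (Reward-to-policy transfer). *Under Assumption 1, for $r,r'\in\mathcal R_B$, the quantities $V(r,r')$ and $\mathbb E\,d(u_r,u_{r'})$ agree up to constants. Moreover,*
$$\mathrm{SubOpt}_\beta(\pi_{r'};r)\le CV(r,r'),\qquad d_{\rm H}^2(\pi_r,\pi_{r'})\ge cV(r,r'),$$
*and $\mathrm{SubOpt}_\beta(\pi;r)\ge\beta d_{\rm H}^2(\pi,\pi_r)$ for every $\pi$. The constants depend only on $B$ and $\beta$.*

**Proof.** The mean squared gap error is $2V$ for i.i.d. candidates and $2KV/(K-1)$ for distinct candidates. Gap errors are at most $4B$, which gives the first claim.

Fix $s$ and let $A(t)=\log\mathbb E_{\rm ref}\exp\{(r'+t(r-r'))/\beta\}$. For $t\in[0,1]$, the associated Gibbs policy has density in $[e^{-2B/\beta},e^{2B/\beta}]$ relative to $\pi_{\rm ref}$. Hence $A''\le C\operatorname{Var}_{\rm ref}(r-r')$. The second claim follows from $D_{\rm KL}(\pi_{r'}\|\pi_r)=A(1)-A(0)-A'(0)$.

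On the same range of densities, $|\sqrt x-\sqrt{x'}|\ge c|\log x-\log x'|$. The log densities of $\pi_r$ and $\pi_{r'}$ differ by $(r-r')/\beta$ plus a function of $s$, which gives the third claim. The last holds because KL divergence dominates squared Hellinger distance. ∎

**Proof of Proposition 1.** On $\{Q\le\widehat Q\}$, Markov's inequality bounds the conditional miscoverage by $\alpha/2$. The diameter bound follows from $\min\{1,\|u-v\|^2\}\le\binom K2d(u,v)$. Item 2 follows from Lemma 3.

For item 3, choose a spanning tree on the candidates in which each edge $(k,l)$ lies in some query $j(k,l)$. Then
$$g^\top(u-v)=\sum_{(k,l)}\gamma_{kl}\Delta_{kl},$$
where $\gamma_{kl}\in[-1,1]$ is the sum of $g$ over the side of the edge that contains $k$. By Taylor's theorem, $|\mu_{kl}-\Delta_{kl}|\le C\Delta_{kl}^2$. For $r\in\mathcal R_B$, the bounded statistic $g^\top v+\sum\gamma_{kl}Z_{j(k,l)}(k,l)$ therefore has mean within $CQ$ of $G(r)$. Apply Hoeffding's inequality to its sample mean and use $Q\le\widehat Q$. ∎

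**Proof of Corollary 1.** Coverage is Proposition 1. For all scores and rankings, $|\log p_x(y)-\log p_v(y)|\le K\|x-v\|$. Hence every $u\in\widehat{\mathcal U}(D)$ has $\operatorname{TV}(p_u,p_v)\le C\zeta$, where $\zeta^2=\widehat Q/\alpha$.

Let $x=u_f(D)$. Data processing to one pair and Pinsker's inequality give $D_{\rm KL}(p_v\|p_x)\ge c\|x-v\|^2$. Thus, for all $u\in\widehat{\mathcal U}(D)$,
$$\mathbb E_{p_u}[\log p_v-\log p_x]\ge c\|x-v\|^2-C\zeta\|x-v\|\ge\tfrac c2\|x-v\|^2-C'\zeta^2.$$
The same lower bound holds for $\mathcal L^{\rm pess}(\pi_{\widehat r};D)-\mathcal L^{\rm pess}(\pi_f;D)$. If $\widehat\pi_{\rm CC}=\pi_{\widehat f}$, the empirical mean of $\|u_{\widehat f}-v\|^2$ is therefore at most $C\zeta^2$.

Apply the multiplicative Chernoff bound and a union bound to the net. With probability $1-\delta$, every net point $f$ has $\mathbb E\|u_f-v\|^2$ at most twice its empirical mean plus $C(d_\Pi+\lambda_\delta)/n_{\rm opt}$. Approximating $\widehat f$ by a net point gives
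$$\mathbb E\|u_{\widehat f}-v\|^2\le C\big(\zeta^2+(d_\Pi+\lambda_\delta)/n_{\rm opt}\big).$$
On the certificate's event, $\mathbb E\|u_r-v\|^2\le CQ\le C\widehat Q$. The triangle inequality and Lemma 3 give the first bound. Theorems 1(a) and 2(a) give the second. ∎

## B Upper Bounds

### B.1 Fixed Designs

**Proof of Lemma 1.** We certify the gaps on a cycle and then extend to whole queries.

**Step 1: Gaps on a cycle.** Write $\Delta_i=\Delta_{k_ik_{i+1}}$ and $\widehat p_i=\widehat p_{k_ik_{i+1}}$, so that $\sum_i\Delta_i=0$. The bits $Y_i$ come from distinct queries and are independent. Therefore
$$\frac{P_u(Y)}{P_v(Y)}=\frac{\exp(\sum_iY_i\Delta_i)}{M},\qquad M=\prod_i(1-\widehat p_i+\widehat p_ie^{\Delta_i}).$$
Since the $\Delta_i$ sum to zero,
$$\Gamma:=\prod_i\frac{1+e^{\Delta_i}}2=\prod_i\cosh(\Delta_i/2)\ge1.$$
Also $M\le2^L\Gamma$. It follows that
$$\mathbb E_u\phi_v^{\rm cyc}=\frac{\Gamma-1}M\ge2^{-L}\Big(1-\frac1\Gamma\Big)\ge c\min\{1,\max_i\Delta_i^2\}.\tag{4}$$
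The mean is zero at $u=v$.

**Step 2: The other candidates of a query.** Fix a query $S_j$ and a cycle through it. Let $k,l$ be the consecutive candidates that it joins on this cycle, and let $i$ be any other member of $S_j$. In the ranking $y_j$, put
$$p=P_u\{k\succ l\},\qquad z=P_u\{i\succ k,\ i\succ l\}.$$
The weights of $k,l,i$ are proportional to $p(1-z)$, $(1-p)(1-z)$ and $z$. Hence
$$P_u\{i\succ k\}=F(z,p):=\frac z{z+p(1-z)},\qquad F_{zz}=-\frac{2p(1-p)}{(z+p(1-z))^3}\le-2p(1-p).$$
Let hats denote values at $u=v$. The point $(\widehat z,\widehat p)$ lies in a compact subset of $(0,1)^2$ determined by $B$. Define
$$\chi=\widehat F+\widehat F_z\big(\mathbb I\{i\succ k,\,i\succ l\}-\widehat z\big)+\widehat F_p\big(\mathbb I\{k\succ l\}-\widehat p\big)-\mathbb I\{i\succ k\}.$$
Its mean is
$$\mathbb E_u\chi=\big[\widehat F+\widehat F_z(z-\widehat z)-F(z,\widehat p)\big]+\big[\widehat F_p(p-\widehat p)-F(z,p)+F(z,\widehat p)\big].$$
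By strong concavity, the first bracket is at least $\widehat p(1-\widehat p)(z-\widehat z)^2$.

The second bracket has absolute value at most $C(|z-\widehat z||p-\widehat p|+(p-\widehat p)^2)$. For $p\ge\widehat p/2$, this holds because $F$ has bounded second derivatives on $[0,1]\times[\widehat p/2,1]$. For $p<\widehat p/2$, the bracket is bounded and $(p-\widehat p)^2$ is bounded below. By Young's inequality,
$$\mathbb E_u\chi\ge c(z-\widehat z)^2-C(p-\widehat p)^2.$$

Now $(p-\widehat p)^2\le\min\{1,\Delta_{kl}^2\}$. By (4), for a large enough constant $C_1$,
$$\mathbb E_u[\chi+C_1\phi^{\rm cyc}_v]\ge c\big((z-\widehat z)^2+(p-\widehat p)^2\big)\ge c'\min\{1,\Delta_{ik}^2\}.\tag{5}$$
The last step holds because $u_i-u_k=\log\frac z{p(1-z)}$ is Lipschitz on a fixed neighborhood of the range of $(\widehat z,\widehat p)$. The mean in (5) is again zero at $u=v$.

**Step 3: Summation.** Add the statistics in (4) and (5) over all queries and all choices of $i$. By connectivity, the mean $\psi(u)$ of the sum is at least $c\min\{1,\|u-v\|^2\}\ge c\,d(u,v)$.

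The function $\psi$ is a bounded linear combination of feedback probabilities. It is therefore bounded, shift invariant, and has bounded second derivatives. It attains its minimum value zero at $v$, so $\psi(u)\le C\min\{1,\|u-v\|^2\}\le C'd(u,v)$. Rescaling completes the proof. ∎

**Proof of Theorem 1(a).** Let $\bar\phi$ be the calibration mean of $\phi_{v(D)}(y)$. Its expectation lies in $[Q,CQ]$. By Hoeffding's inequality, with probability $1-\delta$ it deviates from this expectation by at most $\gamma=C\sqrt{\lambda_\delta/n}$. Take $\widehat Q=\max\{0,\bar\phi+\gamma\}$. ∎

### B.2 Shuffled Designs

**Proof of Lemma 2.** Put $\kappa_{kl}=\tanh((v_k-v_l)/2)$, so that $|\kappa_{kl}|\le\kappa:=\tanh B<1$. For $\Delta_{kl}\ne0$, direct calculation gives
$$\frac2{\mu_{kl}}=\coth\frac{\Delta_{kl}}2+\kappa_{kl}.\tag{6}$$
Thus $\mu_{kl}$ has the sign of $\Delta_{kl}$, and
$$\tanh\frac{|\Delta_{kl}|}2\le|\mu_{kl}|\le\frac2{1-\kappa}\tanh\frac{|\Delta_{kl}|}2.\tag{7}$$
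This proves the first claim.

Label the three candidates in decreasing order of $u_k-v_k$, and index the pairs $(1,2),(2,3),(3,1)$ by $1,2,3$. Then $\Delta_1,\Delta_2\ge0$ and $\Delta_3=-\Delta_1-\Delta_2$. By continuity we may assume $\Delta_1,\Delta_2>0$. Since $\mu_{lk}=-\mu_{kl}$, the sum in the lemma equals
$$-(\mu_1\mu_2+\mu_2\mu_3+\mu_3\mu_1)=\mu_1\mu_2|\mu_3|\sum_{i=1}^3\frac1{\mu_i}.$$
This is symmetric in the indices $1$ and $2$, so assume $\Delta_1\ge\Delta_2$.

The three pilot gaps sum to zero. The addition formula for $\tanh$ then gives $\kappa_1+\kappa_2+\kappa_3=-\kappa_1\kappa_2\kappa_3\ge-\kappa^3$. Using (6), (7) and $\coth(\Delta_1/2)\ge\coth(|\Delta_3|/2)$, we obtain
$$\sum_i\frac2{\mu_i}\ge\coth\frac{\Delta_2}2-\kappa^3\ge(1-\kappa^3)\coth\frac{\Delta_2}2\ge\frac{1-\kappa^3}{\mu_2}.$$
Because $\Delta_1\ge|\Delta_3|/2$, the sum in the lemma is at least
$$\tfrac12(1-\kappa^3)\mu_1|\mu_3|\ge\tfrac12(1-\kappa^3)\tanh^2(|\Delta_3|/4)\ge c\min\{1,\Delta_3^2\}.\qquad∎$$

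**Proof of Theorem 2(a).** If $\Omega=0$, take $\widehat Q=1$. Otherwise use (3). Every $Z_j(k,l)$ is bounded by $1+e^{2B}$ in absolute value, so $|T|\le C$.

**Step 1: Mean.** Given $D$, each summand has mean $\mu_{kl}^2$ or $\mu_{kl}\mu_{ki}$, with $k,l,i$ distinct. The candidates are exchangeable after shuffling. By Lemma 2 and Cauchy–Schwarz, both expectations lie in $[c_0Q,CQ]$ for some $c_0=c_0(B)>0$. Hence so does $\mathbb ET$.

**Step 2: Second moment.** Let $T_0$ be (3) with each $Z$ replaced by $Z-\mu$. Each summand of $T-T_0$ is at most $C(|\mu_{k,\nu_jk}|+|\mu_{k,\nu_{j'}k}|)$ in absolute value. Jensen's inequality gives $\mathbb E(T-T_0)^2\le CQ$.

Condition on $D$. Two summands of $T_0$ with different pairs $\{j,j'\}$ are orthogonal, because some query occurs only once in their product. Two summands with the same pair and with candidates $k,k'$ are orthogonal unless $\{k,\nu_jk\}$ meets $\{k',\nu_jk'\}$, because disjoint restrictions of a ranking are independent. For each $k$, this leaves at most three values of $k'$. Hence $\mathbb ET_0^2\le C/\Omega$ and $\mathbb ET^2\le C(\Omega^{-1}+Q)$.

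**Step 3: Concentration.** Let $\bar T$ be the calibration mean. By the inequalities of Bernstein and Young, with probability $1-\delta$,
$$|\bar T-\mathbb ET|\le\frac{c_0Q}2+\gamma,\qquad\gamma=C\Big(\sqrt{\frac{\lambda_\delta}{n\Omega}}+\frac{\lambda_\delta}n\Big).$$
Take $\widehat Q$ to be $2(\bar T+\gamma)/c_0$, clipped to $[0,1]$. ∎

## C Lower Bounds

Assumption 2 holds in all lower bounds. The *null law* is the law of the calibration data under the reward $\widehat r$.

### C.1 Reduction to Random Perturbations

A *noise* is a measurable map $\xi(s,U)\in\mathbb R^K$, indexed by responses, where $U$ is uniform on $[0,1]$. Every probability kernel from prompts to $\mathbb R^K$ has this form. In the *fresh-noise experiment*, each of the $n+1$ contexts has scores $v+\xi$, with its own independent $U$.

This experiment can be imitated by deterministic rewards. Cut $[0,1]$ into $N$ equal cells, draw independent $U_1,\dots,U_N$, and put
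$$r^U(s,k)=\widehat r(s,k)+\xi_k(s,U_{{\rm cell}(s)}).$$
Averaged over $U_1,\dots,U_N$, sampling under $r^U$ agrees with the fresh-noise experiment unless two prompts share a cell. That event has probability at most $(n+1)^2/N$. Letting $N\to\infty$ gives two facts.

- **(F1)** A set or interval for a new context that is valid for all the rewards $r^U$ has coverage $1-\alpha$ in the fresh-noise experiment.
- **(F2)** For bounded $f$, the average $\mathbb E_sf(s,\xi(s,U_{{\rm cell}(s)}))$ converges in probability to $\mathbb Ef(s,\xi(s,U))$, because it is a mean of $N$ independent bounded terms.

**Lemma 4** (Testing reduction). *Let $\delta\le1/8$. Suppose that $\mathbb E\,d(v+\xi,v)\ge2\varepsilon>0$ and that the fresh-noise calibration data are within total variation $1/8$ of the null law. Then every certificate has $\widehat Q\ge\varepsilon$ with null probability at least $1/2$.*

*If also $|\widehat r+\xi|\le B$, validity over $\mathcal R_B$ suffices for this conclusion, and every certified policy valid over $\mathcal R_B$ has $\widehat\varepsilon\ge c_{B,\beta}\,\varepsilon$ with null probability at least $1/2$.*

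**Proof.** By (F2), choose $N$ with $\mathbb P\{Q(r^U)<\varepsilon\}+(n+1)^2/N\le1/8$. Suppose that an event has probability at most $\delta$ under every $r^U$ with $Q(r^U)\ge\varepsilon$. Its null probability is then at most $\delta+1/4$. Applying this to $\{\widehat Q<\varepsilon\}$ proves the claims about certificates.

By Lemma 3, these rewards satisfy $d_{\rm H}(\pi_{r^U},\pi_{\widehat r})\ge2\rho$ with $\rho^2=c\varepsilon$. On the event
$$\{\widehat\varepsilon<\beta\rho^2,\ d_{\rm H}(\widehat\pi,\pi_{\widehat r})<\rho\},$$
the claimed suboptimality bound fails for each of them. This event therefore has null probability at most $\delta+1/4$. On the rest of $\{\widehat\varepsilon<\beta\rho^2\}$, the bound fails for $\widehat r$. Hence $\{\widehat\varepsilon<\beta\rho^2\}$ has null probability at most $2\delta+1/4\le1/2$. ∎

### C.2 Designs That Are Not Cycle-Covered

**Lemma 5** (Invisible perturbations). *Suppose that $H$ is not cycle-covered. For every $v$ and $h>0$ there is a random vector $\xi$, with law measurable in $(v,h)$, such that*
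$$\|\xi\|=h\quad\text{almost surely},\qquad\mathbb E\,P_{v+\xi}=P_v.$$
*There are also candidates $k,l$, depending only on $H$, such that $\mathbb E[\xi_k-\xi_l]>0$ whenever $v_k-v_l\ge h$.*

**Proof.** If $H$ is disconnected, add $h$ to one component, and take $k$ inside it and $l$ outside it. Otherwise let $S$ be a query on no cycle.

**Step 1: Reduction to one ranking.** After $S$ is deleted, its members lie in distinct components. Indeed, a shortest chain joining two of them would form a cycle with $S$. Since $H$ is connected, each component contains exactly one member of $S$. Extend any $\xi\in\mathbb R^S$ by making it constant on components. This preserves $\|\xi\|$ and leaves the law of every other ranking unchanged. It remains to treat the ranking of $S$.

**Step 2: Ranking probabilities are harmonic.** With $w_k=e^{u_k}$, the probability of a ranking $y$ of $S$ is
$$q_y(u)=\int_{0<x_{y_1}<\dots<x_{y_{|S|}}}f(x)\,dx,\qquad f(x)=\prod_{k\in S}w_ke^{-w_kx_k}.$$
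Differentiation gives $w_k\partial_{w_k}^2f=-\partial_{x_k}(x_k^2f)$. The vector field $(x_k^2f)_{k\in S}$ decays exponentially and is tangent to every wall $x_k=x_l$ or $x_k=0$. By the divergence theorem, $\sum_kw_k\partial^2_{w_k}q_y=0$. Equivalently,
$$\sum_{k\in S}e^{-u_k}(\partial_{u_k}^2-\partial_{u_k})\,q_y=0.\tag{8}$$

**Step 3: A stopped diffusion.** Let $b_k(\xi)=e^{-v_k-\xi_k}\sum_{l\in S}e^{v_l+\xi_l}\ge1$. With independent Brownian motions $W_k$, solve
$$d\xi_k=-b_k(\xi)\,dt+\sqrt{2b_k(\xi)}\,dW_k,\qquad\xi(0)=0,$$
until the first time $\tau$ at which $\|\xi\|=h$. The coefficients are bounded and Lipschitz on $\{\|\xi\|\le h\}$. The stopped solution therefore exists, and its law is measurable in $(v,h)$.

Fix distinct $k,l\in S$. Before $\tau$, the process $\xi_k-\xi_l$ is bounded, has bounded drift, and has quadratic variation rate at least $4$. For large $\eta$, the bounded process $e^{\eta(\xi_k-\xi_l)}$ thus has drift bounded below by a positive constant. This gives $\mathbb E\tau<\infty$.

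By (8) and Itô's formula, $q_y(v+\xi(t\wedge\tau))$ is a bounded martingale. Hence $\mathbb E\,q_y(v+\xi(\tau))=q_y(v)$ for every $y$, and we take $\xi=\xi(\tau)$.

**Step 4: The mean gap moves.** If $v_k-v_l\ge h$, the gap $X=v_k-v_l+\xi_k-\xi_l$ stays nonnegative until $\tau$. The process $\sigma(X)$ is a sum of ranking probabilities, so it is a martingale, and its quadratic variation is positive. Thus $\sigma(X(\tau))$ is nonconstant with mean $\sigma(X(0))$. Since $\sigma^{-1}$ is strictly convex on $[1/2,1)$, we obtain $\mathbb EX(\tau)>X(0)$. ∎

**Proof of Theorem 1(b).** Apply Lemma 5 at each prompt, and shift $\xi$ so that its coordinates lie in $[-h/2,h/2]$. The fresh-noise calibration data have exactly the null law. For $h\le B$, the perturbed rewards belong to $\mathcal R_B$.

For latent sets, draw $h$ uniformly from $[0,B]$ as part of the noise. The value of $h$ at the new context is independent of that context and of the calibration data. Coverage requires
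$$h\in\{\|u-v\|:u\in\widehat{\mathcal U}(D_{n+1})\},$$
and this set lies in an interval of length $\operatorname{diam}\widehat{\mathcal U}(D_{n+1})$. By (F1), $1-\alpha\le\mathbb E\min\{1,\operatorname{diam}\widehat{\mathcal U}(D_{n+1})/B\}$.

If the set is valid for all rewards, fix any $h$. By (F1), the set contains a point at distance $h$ from $v$ with probability at least $1-\alpha$. Letting $h\to\infty$ shows that it is unbounded with at least that probability.

For certificates and certified policies, take $h=B$. Then $d(v+\xi,v)\ge\min\{1,B^2\}/\binom K2$, and Lemma 4 applies.

For gains, take $k,l$ from Lemma 5. Let $\widehat r$ equal $B/2$ on response $k$ and zero elsewhere, and let $h=B/2$ and $G=\mathbb E[u_k-u_l]$. Put $2c=\mathbb E[\xi_k-\xi_l]>0$. By (F2), $G(r^U)\ge B/2+c$ with probability tending to one. Under the null law, a valid interval therefore reaches $B/2+c$ with probability at least $1-\delta$. It also contains $B/2$ with probability at least $1-\delta$. Its length is thus at least $c$ with probability at least $1-2\delta$. ∎

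### C.3 The Overlap Lower Bound

For $t>0$, put $\theta_k=e^{\widehat r(s,k)}/t$. The *Gamma noise* is $\xi_k=\log(G_k/\theta_k)$, where the $G_k\sim\mathrm{Gamma}(\theta_k,1)$ are independent. The perturbed PL weights are proportional to $G_k$. Stirling's lower bound for the Gamma function shows that the density of $\xi_k$ is at most
$$\theta_k^{\theta_k}e^{-\theta_k}/\Gamma(\theta_k)\le\sqrt{\theta_k}\le\sqrt{e^B/t}.\tag{9}$$

**Lemma 6** (Only overlap reveals Gamma noise). *For any design, the fresh-noise calibration data are within total variation $\frac12e^Bt\sqrt{n\Omega}$ of the null law.*

**Proof.** Condition on the contexts. Give response $k$ one exponential clock of rate $G_k$ for each query that contains it. Each clock $X$ satisfies $\mathbb P\{X>x\}=(1+x)^{-\theta_k}$, so $\log(1+X)$ is exponential with rate $\theta_k$. This transformation is increasing and is the same for all responses. If all clocks were independent with these marginals, the rankings would therefore have exactly the null law.

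Clocks of different responses are already independent. For one response with shape $\theta$ and $m$ clocks, the joint density is
$$\theta(\theta+1)\cdots(\theta+m-1)\Big(1+\sum_ix_i\Big)^{-\theta-m}.$$
The variable $(1+\sum_iX_i)^{-1}$ is $\mathrm{Beta}(\theta,m)$, so $\mathbb E\log(1+\sum_iX_i)=\sum_{i=0}^{m-1}(\theta+i)^{-1}$. The KL divergence from the joint law to the product of its marginals is therefore
$$I_m=\sum_{i=0}^{m-1}\log\Big(1+\frac i\theta\Big)-(\theta+m)\sum_{i=0}^{m-1}\frac1{\theta+i}+\frac{m(\theta+1)}\theta.$$
We have $I_1=0$ and
$$I_{m+1}-I_m=\log\Big(1+\frac m\theta\Big)-\sum_{i=1}^m\frac1{\theta+i}=\sum_{i=1}^m\int_{\theta+i-1}^{\theta+i}\Big(\frac1x-\frac1{\theta+i}\Big)dx\le\frac m{2\theta^2}.$$
Hence $I_m\le\binom m2/(2\theta^2)$. Summing over responses and contexts gives at most $n\Omega e^{2B}t^2/2$. Pinsker's inequality and data processing finish the proof. ∎

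**Proof of Theorem 2(b).** Take $t=c_1\min\{1,(n\Omega)^{-1/2}\}$, where $c_1=c_1(B,\alpha)$ is small. By Lemma 6, we may assume that the total variation distance is at most $\min\{1/16,(1-\alpha)/2\}$.

**Step 1: Certificates.** As $\theta_k\to\infty$, the variable $\sqrt{\theta_k}\,\xi_k$ converges in law to a standard normal. For small $c_1$ and $k\ne l$, the event $\{\xi_k\ge\theta_k^{-1/2},\ \xi_l\le0\}$ thus has probability at least $1/24$, and $\theta_k^{-1/2}\le\min\{1,B\}$. Consequently
$$\mathbb E\,d(v+\xi,v)\ge e^{-B}t/24.\tag{10}$$
This remains true if $\xi$ is clipped to $[-B,B]$. Lemma 4 gives $\widehat Q\ge ct$ with probability at least $1/2$.

**Step 2: Intervals.** By (F1) and Lemma 6, an interval computed from null data covers the perturbed gap of the new context with probability at least $(1-\alpha)/2$. Given the data and the new context, that gap has density bounded as in (9). Therefore $(1-\alpha)/2\le\sqrt{e^B/t}\;\mathbb E\min\{1,|I|\}$.

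**Step 3: Certified policies.** Let $\widehat r=0$ and clip $\xi$ to $[-B,B]$. Since $\mathbb E(tG_k-1)^4=3t^2+6t^3$, each coordinate is clipped with probability $\eta\le Ct^2$. All clocks now have the same continuous marginal law. Independent clocks with that law produce the null rankings.

Compare the joint law of the clocks with the product of its marginals. Responses with $m_k\le1$ contribute identical factors and can be omitted. For any other response, undoing the clipping changes the joint law by at most $\eta$ and the product law by at most $m_k\eta$ in total variation. Since $1+m_k\le3\binom{m_k}2$, the proof of Lemma 6 bounds the distance from the null law by
$$\tfrac12e^Bt\sqrt{n\Omega}+3n\Omega\eta\le1/8$$
for small $c_1$. By (10) and Lemma 4, $\widehat\varepsilon\ge ct$ with probability at least $1/2$.

**Step 4: The term $1/n$.** On a set of prompts of measure $1/(8n)$, add $B$ to the rewards of $\lfloor K/2\rfloor$ responses. This changes the law of the data by at most $1/8$ in total variation. At least half of the gaps on these prompts change, so $\mathbb E\,d\ge\min\{1,B^2\}/(16n)$. When $\widehat r=0$, the new reward lies in $\mathcal R_B$. Lemma 4 gives lower bounds of order $1/n$ for $\widehat Q$ and $\widehat\varepsilon$. The larger of $t$ and $1/n$ is at least $c\epsilon_n$, which completes the proof. ∎

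### C.4 Individual Gaps

**Proposition 2** (Criterion for one gap). *Let $H$ be a fixed design and let $k\ne l$. If $k$ and $l$ are joined by a chain of queries that each lie on a cycle, then the gap $u_k-u_l$ of a new context has a valid interval whose length is $O_{\mathbb P}(n^{-1/4})$ at an exact pilot. Otherwise, under Assumption 2 and at an exact pilot, every valid interval has infinite length with probability at least $1-\alpha$.*

**Proof.** In the first case, add the statistics in (4) and (5) over the chain. The mean of the sum is at least $c\min\{1,\Delta_{kl}^2\}$ and is zero at $u=v$. Apply the inequalities of Hoeffding and Markov as before.

In the second case, suppose first that $k$ and $l$ lie in different components. Shift the component of $k$ by the Gamma noise $\xi_k$. If they lie in the same component, a shortest chain between them uses a query $S$ on no cycle, and deleting $S$ separates $k$ from $l$. Put Gamma noise on the members of $S$, extend it constantly to their components, and leave all other candidates unchanged. Lemma 6, applied to the single query $S$, shows that the feedback law is preserved.

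In both situations the data have the null law for every $t$, while the perturbed gap has density at most $\sqrt{e^B/t}$. By (F1), $1-\alpha\le\mathbb E\min\{1,|I|\sqrt{e^B/t}\}$. Letting $t\to\infty$ gives $\mathbb P\{|I|=\infty\}\ge1-\alpha$. ∎
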